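# Random Item Sizes Make Subset Selection with General Cost Constraints Approximable: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of maximizing a monotone submodular function under a nonlinear cost constraint. Even for submodular costs, polynomially many oracle queries cannot guarantee more than an $O((\log n)/n)$ fraction of the optimum on $n$ items. We show that sufficiently random item sizes remove this barrier. An adversary fixes the objective, the cost and the budget. Each item then receives an independent random size, which enters the cost through its Lovász extension. For sizes uniform on $(0,1]$, or with any nonincreasing densities, we give a polynomial-time algorithm that never exceeds the budget and whose expected value is at least $1/16$ of the expected optimum, for every monotone submodular cost. The uniform distribution is the exact threshold among the sizes $U^\sigma$ with $U$ uniform: for every fixed $0<\sigma<1$, the best ratio is $n^{-(1-\sigma)/(1+\sigma)}$ up to a logarithmic factor. For costs given by arbitrary monotone norms, we obtain the same exponent for $\sigma<1$, the ratio $\Omega(1/\log n)$ for $\sigma=1$, and a constant ratio for every fixed $\sigma>1$.

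## Introduction

Subset selection with a general cost constraint asks for
$$\arg\max_{X\subseteq V} f(X)\quad\text{s.t.}\quad c(X)\le B,\tag{1}$$
where $V$ has $n$ items and both $f$ and $c$ are monotone. Maximum coverage, influence maximization and sensor placement are typical objectives. For submodular $f$ and linear $c$, the optimal polynomial-time ratio is $1-1/e$ (Nemhauser and Wolsey 1978; Sviridenko 2004).

Nonlinear costs are much harder. Zhang and Vorobeychik (2016) and Qian *et al.* (2017) analyzed the generalized greedy algorithm, and Bian *et al.* (2020) showed that the evolutionary algorithm EAMC matches its guarantee in polynomial expected time. These results compare with the optimum for a reduced budget, which can be smaller than $B$ by a factor of order $n$. For submodular costs, Iyer and Bilmes (2013) obtained a constant ratio by exceeding the budget by a factor $O(\sqrt n\log n)$. Some polynomial loss is unavoidable in the oracle model (Svitkina and Fleischer 2011; Iyer and Bilmes 2013).

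Experiments often use costs with a random component. For instance, Bian *et al.* (2020) fix an objective and then draw the cost of each item at random from $(0,1]$. This suggests a question. Does such randomness make general cost constraints approximable, with the true budget and with no assumption on curvature?

In this paper, we answer the question for all monotone submodular costs. Each item $v$ receives an independent size $\xi_v$, and a subset pays the Lovász extension of $c$ at its vector of sizes. For $c(X)=|X|$, this is the random linear cost just mentioned. We also allow any monotone norm in place of the Lovász extension. The table gives our bounds on the best polynomial-time ratio of expected value to expected optimum. It assumes that $f$ is monotone submodular and $\xi_v=U_v^\sigma$, with $U_v$ uniform on $(0,1]$ and $\sigma$ fixed. The unperturbed problem corresponds to $\sigma=0$.

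| Cost | $0<\sigma<1$ | $\sigma=1$ | $\sigma>1$ |
|---|---|---|---|
| Submodular | $\tilde\Theta\big(n^{-\frac{1-\sigma}{1+\sigma}}\big)$ | between $1/16$ and $1-1/e$ | at least $1/16$ |
| Monotone norm | $\tilde\Theta\big(n^{-\frac{1-\sigma}{1+\sigma}}\big)$ | $\Omega(1/\log n)$ | at least $(1-1/\sigma)/5$ |

Thus the ratio for submodular costs changes from polynomially small to constant exactly at the uniform distribution. The algorithm at this threshold is deterministic and does not know the distributions. It also handles non-submodular objectives, with ratio $\alpha_f^2/16$, where $\alpha_f$ is the submodularity ratio.

Earlier work on random inputs has concentrated on linear constraints. Beier and Vöcking (2004) solved random knapsack instances in expected polynomial time. Under a size constraint, Rubinstein and Zhao (2022) perturbed the budget, and Balkanski, Chatzitheodorou and Sentenac (2026) studied random coverage objectives. Both obtained constant improvements over $1-1/e$. Closest in technique is the work of Balkanski and Hartline (2016), who used prices posted against random linear costs to implement independent rounding. To our knowledge, no constant ratio was known for arbitrary submodular costs under random sizes.

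## Preliminaries

All set functions are monotone, vanish on $\emptyset$, and are given by value oracles. Arithmetic on reals takes unit time. We write $f(v)=f(\{v\})$ and $f(v\mid X)=f(X\cup\{v\})-f(X)$. The indicator vector of $X$ is $\mathbf 1_X$, the coordinatewise product is $\circ$, and $w(X)=\sum_{v\in X}w_v$ for a vector $w$.

**Definition 1** (Submodularity Ratio (Zhang and Vorobeychik 2016))**.** *The submodularity ratio $\alpha_f$ is the largest $\alpha\le1$ such that $f(v\mid X)\ge\alpha f(v\mid Y)$ whenever $X\subseteq Y$ and $v\notin Y$. The function $f$ is submodular if $\alpha_f=1$.*

For $y\in[0,1]^V$, let $F(y)$ be the expected value of $f$ on a set that contains each $v$ independently with probability $y_v$. For submodular $f$, it holds that $F(\gamma y)\ge\gamma F(y)$ for $\gamma\in[0,1]$ (Calinescu et al. 2011).

**Definition 2** (Monotone Norm)**.** *A function $N:\mathbb R_{\ge0}^V\to\mathbb R_{\ge0}$ is a monotone norm if it is nondecreasing, subadditive, positively homogeneous, and positive away from $0$.*

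Let $c$ be submodular with $c(v)>0$ for all $v$. Its Lovász extension
$$c^L(z)=\int_0^\infty c(\{v: z_v\ge t\})\,dt\tag{2}$$
is a monotone norm with $c^L(\mathbf 1_X)=c(X)$ (Lovász 1983). It can be evaluated with $n$ queries to $c$.

**Definition 3** (The Problem with Random Sizes)**.** *An objective $f$, a monotone norm $N$ and a budget $B>0$ are fixed. Independent sizes $\xi_v>0$ are then drawn and shown to the algorithm. Given value oracles for $f$ and $N$, the task is to find*
$$\arg\max_{X\subseteq V} f(X)\quad s.t.\quad c_\xi(X):=N(\xi\circ\mathbf 1_X)\le B.$$
*The cost is called submodular if $N=c^L$ for a submodular $c$. The sizes have exponent $\sigma>0$ if $\xi_v=U_v^\sigma$ with $U_v$ uniform on $(0,1]$.*

Let $\mathrm{OPT}$ be the optimal value, which is a random variable. An algorithm has *ratio* $\rho$ if, for all $f$, $N$ and $B$ in the class considered, its output $X$ is always feasible and $\mathbb E[f(X)]\ge\rho\,\mathbb E[\mathrm{OPT}]$.

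Here are three examples, of which the first two are submodular.

* **Shared resources.** Resource $j$ serves the items in $A_j$ and must fit the largest selected one. Then $c_\xi(X)=\sum_j b_j\max_{v\in X\cap A_j}\xi_v$.
* **Routing on a tree.** Let $c(X)$ be the length of the shortest tour from a depot through $X$, plus visiting costs. If $\xi_v\le1$ is the frequency with which location $v$ must be visited, then $c_\xi(X)$ is the least average daily cost of serving $X$.
* **Many knapsacks.** The norm $N(z)=\max_j\sum_v a_{jv}z_v$ expresses any number of linear constraints with nonnegative coefficients.

## Previous Algorithms

In this section, we recall the known guarantee for Eq. (1) and the relaxation solver that we will use.

### The Generalized Greedy Algorithm and EAMC

The generalized greedy algorithm adds items by the ratio of marginal value to marginal cost. EAMC evolves a population under the surrogate objective $f(X)/(1-e^{-\alpha_fc(X)/B})$. Let $K_c$ be the largest size of a feasible subset, and let $\kappa_c=1-\min_v c(v\mid V\setminus\{v\})/c(v)$ be the curvature of $c$.

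**Theorem 1.** *(Qian et al. 2017; Bian et al. 2020) Let $c$ be submodular and exactly computable. The generalized greedy algorithm, and EAMC in $O(n^3)$ expected iterations, find a feasible $X$ with*
$$f(X)\ge\frac{\alpha_f}{2}(1-e^{-\alpha_f})\max\Big\{f(Y): c(Y)\le B\cdot\frac{1+(K_c-1)(1-\kappa_c)}{K_c}\Big\}.$$

For $\kappa_c=1$, the comparison budget is $B/K_c$. Random sizes need not reduce the curvature. For example, if $c(X)=\min\{|X|,m\}$ with $m<n$, then $c_\xi$ has curvature 1 for every $\xi$.

### The Continuous Greedy Algorithm

**Lemma 1.** *(Vondrák 2008; Calinescu et al. 2011) Let $f$ be submodular. Let $P\subseteq[0,1]^V$ be a down-closed convex body that contains all unit vectors and has a membership oracle. In randomized polynomial time, continuous greedy finds $y\in P$ with*
$$\mathbb E[F(y)]\ge\tfrac35\max\{f(X):\mathbf 1_X\in P\}.$$

The cited guarantee is $1-1/e-\epsilon$. It needs approximate linear optimization over $P$, which the membership oracle provides because $[0,1/n]^V\subseteq P\subseteq[0,1]^V$ (Grötschel, Lovász, and Schrijver 1988). The difficulty with general costs lies in rounding $y$.

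## The RRMN and TCSC Algorithms

In this section, we propose two algorithms. Both use the fact that a random size is sometimes much smaller than expected. A fractional amount of budget then pays for a whole item.

### Rescaled Rounding for Monotone Norms

The first algorithm, RRMN, enlarges the sizes by random factors, in such a way that the new sizes have the original distribution. It solves the relaxation for the new sizes. It then selects the items whose true size fits into the space that the fractional solution reserves for them.

Let $s=(4n)^{-1/(1+\sigma)}$, and define $\gamma$ by
$$\frac1\gamma=s^{\sigma-1}+\int_s^1\sigma t^{\sigma-2}\,dt.\tag{3}$$
Let $\mathcal D$ be the distribution with an atom of mass $\gamma s^{\sigma-1}$ at $s$ and density $\gamma\sigma t^{\sigma-2}$ on $(s,1]$.

**Algorithm 1** RRMN Algorithm

**Input**: $f$, a monotone norm $N$, a budget $B$, the exponent $\sigma$, and sizes $\xi_v=U_v^\sigma$
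**Output**: a subset $X$ with $c_\xi(X)\le B$
**Process**:

1. Draw $D_v\sim\mathcal D$ independently for all $v$, and let $I=\{v:U_v\le D_v\}$.
2. For $v\in I$, let $\zeta_v=(U_v/D_v)^\sigma$. For $v\notin I$, draw a fresh size $\zeta_v$ with exponent $\sigma$.
3. Let $V'=\{v:c_\zeta(\{v\})\le B\}$.
4. Compute $y$ by Lemma 1 for $P=\{y\in[0,1]^{V'}:N(\zeta\circ y)\le B\}$.
5. Let $X_1=\{v\in I\cap V':D_v^\sigma\le y_v\}$ and $Y=\{v\in I\cap V':D_v=s\}$.
6. Let $X_2$ consist of the first $\lfloor s^{-\sigma}\rfloor$ items of $Y$ in a fixed order, or of all of $Y$ if it has fewer.
7. **return** the better of $X_1$ and $X_2$.

### Two Clocks for Submodular Costs

At $\sigma=1$, the integral in Eq. (3) grows like $\log n$. The second algorithm, TCSC, avoids this loss by examining the sizes gradually. For every undecided item $v$, it uses only the information that $p_v<\xi_v\le\theta$. The common upper clock $\theta$ falls, and the individual lower clocks $p_v$ rise.

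Raising the lower clocks of a set $T$ by $\delta$ is charged $\delta c(T)$. An item is selected when its lower clock reaches its size. If no set is worth this charge, the upper clock falls and the items above it are discarded. The latter step resembles cost-sharing mechanisms (Moulin and Shenker 2001) and clock auctions (Feldman et al. 2022).

**Algorithm 2** One Run of TCSC

**Input**: $f$, a submodular $c$, a budget $B$, and sizes $\xi$
**Parameter**: a target $\tau>0$
**Output**: a subset $X$ with $c_\xi(X)\le B$
**Process**:

1. Let $X=\emptyset$, $L=V$, $p=0$, $\theta=\infty$, $Q=0$ and $\lambda=\tau/B$.
2. **while** $L\neq\emptyset$ and $Q<B$ **do**
3. $\quad$ Let $w_v=f(v\mid X)$ for $v\in L$.
4. $\quad$ Let $T$ maximize $w(T)/c(T)$ over nonempty $T\subseteq L$.
5. $\quad$ **if** $w(T)<\lambda\theta c(T)$ **then** (*lowering step*)
6. $\qquad$ Set $\theta=w(T)/(\lambda c(T))$, and discard from $L$ all $v$ with $\xi_v>\theta$.
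7. $\quad$ **else** (*raising step*)
8. $\qquad$ Let $\delta=\min\{(B-Q)/c(T),\ \min_{v\in T}(\xi_v-p_v)\}$.
9. $\qquad$ Set $p=p+\delta\mathbf 1_T$ and $Q=Q+\delta c(T)$.
10. $\qquad$ Move every $v\in T$ with $p_v=\xi_v$ from $L$ to $X$.
11. **return** $X$

Line 4 takes polynomial time by submodular minimization (Fleischer and Iwata 2003). Its ties are broken by a fixed rule that does not read the sizes. A lowering step that discards nothing is followed by a raising step, and every other step shrinks $L$ or ends the run. Hence a run has at most $2n$ steps.

Let $\Lambda$ be the set of integer powers of $1.05$ that lie in $[f(v),nf(v)]$ for some $v$. It has $O(n\log n)$ elements. TCSC performs one run for each $\tau\in\Lambda$. It returns the best among these outputs, the feasible single items, and $\emptyset$.

## Theoretical Analysis

In this section, we prove the guarantees of RRMN and TCSC in Theorems 2 and 3. The lower bounds follow in Theorems 4 and 5.

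### Monotone Norms

**Theorem 2.** *For the problem in Definition 3 with a submodular objective, any monotone norm and sizes with exponent $\sigma$, RRMN runs in polynomial time and has ratio $\gamma/5$, where*
$$\gamma\ge\begin{cases}(1-\sigma)(4n)^{-\frac{1-\sigma}{1+\sigma}}&0<\sigma<1,\\ 1/(1+\frac12\ln(4n))&\sigma=1,\\ 1-1/\sigma&\sigma>1.\end{cases}$$

*Proof.* Eq. (3) gives $1/\gamma=(\sigma-s^{\sigma-1})/(\sigma-1)$ for $\sigma\ne1$, and $1/\gamma=1+\ln(1/s)$ for $\sigma=1$. This proves the bounds on $\gamma$.

We next check feasibility. Every $v\in X_1$ has $\xi_v=D_v^\sigma\zeta_v\le y_v\zeta_v$, so $c_\xi(X_1)\le N(\zeta\circ y)\le B$. Every $v\in Y$ has $c_\xi(\{v\})=s^\sigma c_\zeta(\{v\})\le s^\sigma B$, so $X_2$ is feasible by subadditivity.

Given $D$ and $I$, the variables $U_v/D_v$ for $v\in I$ are independent and uniform. Thus $\zeta$ has the same distribution as $\xi$ and is independent of $(D,I)$. Since $y$ is computed from $\zeta$ and fresh randomness, $(\zeta,y)$ is also independent of $(D,I)$. By Lemma 1,
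$$\mathbb E[F(y)]\ge\tfrac35\,\mathbb E[\mathrm{OPT}].\tag{4}$$

Now condition on $(\zeta,y)$. For $a\in[s^\sigma,1]$,
$$\Pr[v\in I,\ D_v^\sigma\le a]=\gamma s^\sigma+\int_s^{a^{1/\sigma}}\gamma\sigma t^{\sigma-1}\,dt=\gamma a.$$
In particular $\gamma\le1$. An item of $V'$ with $y_v\ge s^\sigma$ lies in $X_1$ with probability $\gamma y_v$. Any other item of $V'$ lies in $Y$ with probability $\gamma s^\sigma\ge\gamma y_v$. Different items are independent, so
$$\mathbb E[f(X_1)]+\mathbb E[f(Y)]\ge\mathbb E[f(X_1\cup Y)]\ge F(\gamma y)\ge\gamma F(y).\tag{5}$$

It remains to compare $X_2$ with $Y$, for which we use a standard contention resolution argument (Chekuri, Vondrák, and Zenklusen 2014). Let $k=\lfloor s^{-\sigma}\rfloor\ge s^{-\sigma}/2$. The atom of $\mathcal D$ has mass at most 1, so $\mathbb E|Y|\le ns=s^{-\sigma}/4\le k/2$. Let $Y_v$ be the part of $Y$ that precedes $v$. Markov's inequality gives $\Pr[|Y_v|<k]\ge1/2$. Both $f(v\mid Y_v)$ and the indicator of $|Y_v|<k$ are nonincreasing in $Y_v$. Harris's inequality therefore gives
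$$\mathbb E[f(X_2)]=\sum_v\Pr[v\in Y]\,\mathbb E\big[f(v\mid Y_v)\mathbf 1\{|Y_v|<k\}\big]\ge\tfrac12\mathbb E[f(Y)].$$
By Eq. (5), the output has conditional expected value at least $\gamma F(y)/3$. Eq. (4) completes the proof. □

### Submodular Costs

The analysis of TCSC rests on three lemmas. Lemma 2 shows that a run which leaves some budget unspent is close to optimal. Its proof uses the randomly shifted geometric classes of Charikar, Naor and Schieber (2004). We assume $\alpha_f>0$, since Theorem 3 is trivial otherwise.

**Lemma 2.** *For every $\xi$, Algorithm 2 returns a feasible $X$. If it ends with $Q<B$, then $\mathrm{OPT}\le f(X)+e\tau/\alpha_f$.*

*Proof.* Let $(T_i,\delta_i)$ range over the raising steps. At the end, $\xi\circ\mathbf 1_X\le p=\sum_i\delta_i\mathbf 1_{T_i}$. As $c^L$ is a monotone norm,
$$c_\xi(X)\le\sum_i\delta_ic(T_i)=Q\le B.$$

Suppose that $Q<B$ at the end. Then every item outside $X$ was discarded. Take a nonempty $S\subseteq V\setminus X$, and consider the first step that discards an item of $S$. Let $X_S\subseteq X$ be the solution at that time. At the start of this step $S\subseteq L$, so line 4 implies $w(S)\le\lambda\theta c(S)$ for the new value of $\theta$. This value is below the size of the discarded item. Hence
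$$\sum_{v\in S}f(v\mid X_S)\le\lambda\,c(S)\max_{v\in S}\xi_v.\tag{6}$$

Let $O$ be an optimal solution and $O_t=\{v\in O:\xi_v\ge t\}$. For $u\in[0,1)$, partition $O\setminus X$ into the classes
$$S_j=\{v\in O\setminus X: e^{j+u}\le\xi_v<e^{j+u+1}\},\qquad j\in\mathbb Z.$$
Add the items of $O\setminus X$ to $X$ one at a time. By Definition 1, an item $v\in S_j$ contributes at most $f(v\mid X_{S_j})/\alpha_f$. Since $S_j\subseteq O_{e^{j+u}}$, Eq. (6) gives
$$f(O)-f(X)\le\frac{\lambda}{\alpha_f}\sum_j e^{j+u+1}c(O_{e^{j+u}}).$$
Integrate over $u$ and substitute $t=e^{j+u}$. By Eq. (2), the right side becomes
$$\frac{e\lambda}{\alpha_f}\int_0^\infty c(O_t)\,dt=\frac{e\lambda}{\alpha_f}c_\xi(O)\le\frac{e\tau}{\alpha_f}.\qquad\square$$

Lemma 3 shows that each unit of spent budget earns at least $\lambda$ in expectation.

**Lemma 3.** *Suppose that the sizes are independent with nonincreasing densities on $(0,\infty)$. For every fixed $\tau$, Algorithm 2 ends with $\mathbb E[f(X)]\ge\lambda\,\mathbb E[Q]$.*

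*Proof.* Let the history record the items discarded or selected in each step, and the value $\delta$ of each raising step. It determines $X,L,p,\theta,Q$ and the next set $T$.

We claim that, given the history, the sizes of the items in $L$ are independent, and $\xi_v$ has its original distribution conditioned on $(p_v,\theta]$. This holds initially. A lowering step compares each size with a number determined by the history. A raising step reveals the index and value of a minimum of independent variables, or that this minimum exceeds a known number. In both cases, the new information about each remaining item is only its new upper or lower bound. The claim follows by induction.

Condition on a history that leads to a raising step. Then $0<\theta<\infty$. For $v\in T$, the residual $R_v=\xi_v-p_v$ has a nonincreasing density $g_v$ supported in $(0,\theta]$. Therefore, for $t>0$,
$$\Pr[R_v>t]\le\theta\,g_v(t).\tag{7}$$
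Let $b=(B-Q)/c(T)$. The probability that this step selects $v$ is
$$\int_0^b g_v(t)\prod_{u\in T\setminus\{v\}}\Pr[R_u>t]\,dt\ \ge\ \frac1\theta\int_0^b\prod_{u\in T}\Pr[R_u>t]\,dt=\frac{\mathbb E[\delta]}{\theta}.$$
Almost surely, at most one item is selected. The expected increase of $f(X)$ is thus at least
$$w(T)\,\mathbb E[\delta]/\theta\ge\lambda\,c(T)\,\mathbb E[\delta],$$
which is $\lambda$ times the expected increase of $Q$. Lowering steps change neither quantity. Summing over the at most $2n$ steps proves the lemma. □

Lemma 4 shows that the optimum can fluctuate widely only when single items are valuable. Let $M$ be the largest value of a feasible single item, with $M=0$ if there is none.

**Lemma 4.** *For independent sizes, $\mathrm{Var}(\sqrt{\mathrm{OPT}})\le\mathbb E[M]/\alpha_f^2$ and $\mathrm{Var}(\mathrm{OPT})\le\mathbb E[M\cdot\mathrm{OPT}]/\alpha_f^2$.*

*Proof.* The Efron–Stein inequality states that $\mathrm{Var}(Z)\le\sum_v\mathbb E[(Z-Z_v)^2]$ for square-integrable functions $Z,Z_v$ of $\xi$, provided that $Z_v$ does not depend on $\xi_v$ (Boucheron, Lugosi, and Massart 2013).

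Let $\mathrm{OPT}_v$ be the optimum over $V\setminus\{v\}$, let $d_v=\mathrm{OPT}-\mathrm{OPT}_v\ge0$, and let $O$ be optimal. Then $d_v=0$ for $v\notin O$, and $d_v\le f(v\mid O\setminus\{v\})$ for $v\in O$. Definition 1 gives $d_v\le M/\alpha_f$ and $\sum_vd_v\le\mathrm{OPT}/\alpha_f$. Hence $\sum_vd_v^2\le M\cdot\mathrm{OPT}/\alpha_f^2$, which proves the second bound. The first follows because $(\sqrt{\mathrm{OPT}}-\sqrt{\mathrm{OPT}_v})^2\le d_v^2/\mathrm{OPT}$ when $\mathrm{OPT}>0$. □

**Theorem 3.** *For the problem in Definition 3 with a monotone objective, a submodular cost and sizes with nonincreasing densities on $(0,\infty)$, TCSC runs in polynomial time and has ratio $\alpha_f^2/16$. This includes sizes with any exponent $\sigma\ge1$.*

*Proof.* Let $A$ be the expected value of the output, so that $\mathbb E[M]\le A$. If $A=0$, then $\mathrm{OPT}\le nM/\alpha_f=0$ almost surely. Otherwise, fix a power $\tau$ of $1.05$ in $[2A,2.1A]$. This number is not random. We consider two cases.

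(1) Suppose that $\tau\in\Lambda$. Let $X$ be the output of the run with target $\tau$, and let $\mathcal E$ be the event that it ends with $Q<B$. Lemma 3 gives $A\ge\mathbb E[f(X)]\ge\tau(1-\Pr[\mathcal E])$, so $\Pr[\mathcal E]\ge1/2$. By Lemma 2,
$$\mathbb E[\mathrm{OPT}\mid\mathcal E]\le2A+2.1eA/\alpha_f\le7.71A/\alpha_f^2.$$
Let $Z=\sqrt{\mathrm{OPT}}$. The Cauchy–Schwarz inequality and Lemma 4 give
$$\mathbb E[Z]-\mathbb E[Z\mid\mathcal E]=-\frac{\mathrm{Cov}(Z,\mathbf 1_{\mathcal E})}{\Pr[\mathcal E]}\le\sqrt{\mathrm{Var}(Z)\,\frac{1-\Pr[\mathcal E]}{\Pr[\mathcal E]}}\le\frac{\sqrt A}{\alpha_f}.$$
By Jensen's inequality, $\mathbb E[Z\mid\mathcal E]\le\sqrt{7.71A}/\alpha_f$. Therefore
$$\mathbb E[\mathrm{OPT}]=\mathbb E[Z]^2+\mathrm{Var}(Z)\le\big((\sqrt{7.71}+1)^2+1\big)\frac{A}{\alpha_f^2}<\frac{16A}{\alpha_f^2}.$$

(2) Suppose that $\tau\notin\Lambda$. Then every item has $f(v)<\tau/n$ or $f(v)>\tau$. Call the latter items heavy, and let $\pi_v$ be the probability that $\{v\}$ is feasible. Some heavy item is feasible with probability at most $\mathbb E[M]/\tau\le1/2$. By independence, a heavy item $v$ is the only feasible heavy item with probability at least $\pi_v/2$. Hence $\sum_{v\text{ heavy}}\pi_vf(v)\le2\,\mathbb E[M]\le2A$. Since $\alpha_ff(O)\le\sum_{v\in O}f(v)$ for every $O$, we obtain $\alpha_f\,\mathbb E[\mathrm{OPT}]\le\tau+2A\le4.1A$.

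Finally, $U^\sigma$ has density $t^{1/\sigma-1}/\sigma$ on $(0,1]$, which is nonincreasing for $\sigma\ge1$. □

When single items have small value, the constant improves and the guarantee holds for most draws of the sizes.

**Corollary 1.** *In the setting of Theorem 3, let $f$ be submodular, $\Delta=\max_vf(v)$ and $\mu=\mathbb E[\mathrm{OPT}]$. If $\Delta/\mu\to0$, then TCSC returns a value of at least $(1/4-o(1))\,\mathrm{OPT}$ with probability $1-o(1)$.*

*Proof.* Take a power $\tau$ of $1.05$ in $[\mu/4,1.05\mu/4]$. For small $\Delta/\mu$, we have $\Delta\le\tau\le\mu\le n\Delta$, so $\tau\in\Lambda$.

In a raising step of this run, let $G\le\Delta$ be the increase of $f(X)$, and let $C=\lambda c(T)\delta$. Condition on the history and put $h=|T|/\theta$. Eq. (7) implies $\Pr[\delta>t+t']\le e^{-ht'}\Pr[\delta>t]$, and integrating over $t,t'\ge0$ gives $\mathbb E[\delta^2]\le2\mathbb E[\delta]/h$. Also $\lambda c(T)\le w(T)/\theta\le\Delta h$, so $\mathbb E[C^2]\le2\Delta\mathbb E[C]$. The proof of Lemma 3 shows that $\mathbb E[C]\le\mathbb E[G]$. Thus $\mathbb E[(G-C)^2]\le3\Delta\mathbb E[G]$.

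It follows that $f(X)-\lambda Q$ is the sum of a nonnegative term and a martingale with variance at most $3\Delta\mu$. By Lemma 4, $\mathrm{Var}(\mathrm{OPT})\le\Delta\mu$. Chebyshev's inequality now gives $f(X)\ge\lambda Q-o(\mu)$ and $\mathrm{OPT}=(1\pm o(1))\mu$ with probability $1-o(1)$.

If $Q=B$, then $f(X)\ge\tau-o(\mu)$. Otherwise, Lemma 2 gives $f(X)\ge\mathrm{OPT}-e\tau\ge\tau-o(\mu)$, because $(1+e)\tau<\mu$. □

### Lower Bounds

We now show that no exponent below 1 allows a constant ratio, and that the exponent of $n$ in Theorem 2 is optimal. We count queries to $f$ and $c$. A query to $c^L$ can be replaced by $n$ queries to $c$, so the conclusions for polynomial time also hold with a norm oracle.

We use the hidden-set costs of Svitkina and Fleischer (2011) and Goemans *et al.* (2009), with different parameters. For $H\subseteq V$, $r>0$ and an integer $m\ge1$, let
$$c_H(X)=\min\big\{m,\ |X\setminus H|+\min\{|X\cap H|,r\}\big\},\qquad B=r.$$
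Each $c_H$ is monotone submodular, and $c_\emptyset(X)=\min\{m,|X|\}$.

**Lemma 5.** *Let all sizes be at most 1, and let $H$ contain each item independently with probability $q$.*

*(a) The set $H$ is feasible for the cost $c_H$.*

*(b) A set that is feasible for $c_\emptyset$ has fewer than $m$ items of size greater than $r/m$.*

*(c) For fixed $X$, $\Pr[c_H(X)\ne c_\emptyset(X)]\le\Pr[\mathrm{Bin}(m,q)>r]$.*

*Proof.* For (a), $c_H^L(\xi\circ\mathbf 1_H)\le c_H(H)\le r$. For (b), $m$ such items would make the integral in Eq. (2) exceed $m\cdot r/m$. For (c), fix $Y\subseteq X$ with $|Y|=\min\{m,|X|\}$. If $|Y\cap H|\le r$, then
$$c_\emptyset(X)\ge c_H(X)\ge c_H(Y)=|Y|=c_\emptyset(X).\qquad\square$$

We will use the Chernoff bound $\Pr[Z\ge a]\le2^{-a}$, valid for binomial $Z$ and $a\ge6\,\mathbb E[Z]$.

**Theorem 4.** *Consider the problem in Definition 3 with $n\ge2$, $f(X)=|X|$, a submodular cost and sizes with exponent $0<\sigma<1$. Every randomized algorithm making at most $K\ge1$ queries has ratio at most*
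$$72\left(\frac{\lceil\log_2(nK)\rceil}{n}\right)^{\frac{1-\sigma}{1+\sigma}}.$$

*Proof.* Let $r=\lceil\log_2(nK)\rceil$. We may assume $r\le n$. Set
$$m=\big\lceil r^{1/(1+\sigma)}n^{\sigma/(1+\sigma)}\big\rceil\ge r,\qquad q=\frac{r}{6m},$$
and draw $H$ independently of the sizes and of the algorithm's randomness.

First run the algorithm on $c_\emptyset$. By Lemma 5(b), its expected output size is at most $m+n(r/m)^{1/\sigma}\le2m$. The queries of this run are independent of $H$. By Lemma 5(c), they all have the same answers under $c_H$, except with probability at most $K2^{-r}\le1/n$. When the answers agree, the two runs have the same output. Thus the expected value on $c_H$, averaged over $H$, is at most $2m+1\le3m$.

By Lemma 5(a), the average optimum is at least $qn$. A ratio $\rho$ that holds for every $H$ therefore satisfies
$$\rho\le\frac{3m}{qn}=\frac{18m^2}{rn}\le72\Big(\frac rn\Big)^{\frac{1-\sigma}{1+\sigma}}.\qquad\square$$

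When all sizes equal 1, the same argument with $m=r+1$ gives the worst-case bound $O((\log n)/n)$ for polynomial $K$. At the threshold, a constant loss remains necessary. To show this, we add a hidden-set objective in the style of Nemhauser and Wolsey (1978) and Vondrák (2013).

**Theorem 5.** *For the problem in Definition 3 with a submodular objective, a submodular cost and uniform sizes on $(0,1]$, no algorithm making $2^{o(\sqrt n)}$ queries has a constant ratio greater than $1-1/e$.*

*Proof.* Fix $\epsilon\in(0,1/2)$. Set $q=\epsilon/(12\ln(1/\epsilon))$, $k=qn$, $m=\lceil\sqrt n\rceil$ and $r=(1+\epsilon)qm$. Let $h(t)=e^{-t}$ for $t\le\epsilon$, and $h(t)=e^{-\epsilon}\max\{0,1+\epsilon-t\}$ for $t>\epsilon$. Define
$$f_H(X)=\min\big\{1-\epsilon,\ 1-e^{-|X\setminus H|/k}\,h(|X\cap H|/k)\big\}.$$
Both factors in the product are nonnegative, nonincreasing and convex in their arguments. Hence $f_H$ is monotone submodular.

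For fixed $X$, choose $Y\subseteq X$ of size $\min\{|X|,\lceil k\ln(1/\epsilon)\rceil\}$. If $|Y\cap H|\le\epsilon k$, then $f_H(Y)=f_\emptyset(Y)$. This implies $f_H(X)=f_\emptyset(X)$, because either $Y=X$ or both values are $1-\epsilon$. For large $n$, the exception has probability at most $2^{-\epsilon k}$. By Lemma 5(c) and Hoeffding's inequality, the costs differ on $X$ with probability $e^{-\Omega(\sqrt n)}$. Thus the runs on $(f_H,c_H)$ and $(f_\emptyset,c_\emptyset)$ have the same output and the same value with probability $1-o(1)$.

By Lemma 5(b), the latter output has expected size at most $m+(1+\epsilon)k$. By concavity, its expected value is at most $1-e^{-1-\epsilon}+o(1)$. On the other hand, $H$ is feasible and $|H|/k\to1$ in probability, so the average optimum is at least $1-\epsilon-o(1)$. Letting $n\to\infty$ and then $\epsilon\to0$ proves the theorem. □

## Conclusion

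We have shown that independent random sizes with nonincreasing densities make subset selection under every monotone submodular cost approximable within a constant factor in expectation, without changing the budget. For sizes $U^\sigma$, the threshold is exactly $\sigma=1$. Below it, the optimal exponent for submodular objectives is $(1-\sigma)/(1+\sigma)$, for both submodular costs and monotone norms.

Two questions remain open at $\sigma=1$. For submodular objectives and costs, we have only located the best constant between $1/16$ and $1-1/e$. For arbitrary monotone norms, we do not know whether the logarithmic loss is necessary.
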